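\documentclass[12pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\unif}{U}
\newcommand{\hp}{\widehat{\varphi}}

\begin{document}

\title{Local false discovery rate estimates valid at each rank, given
independent uniform null p-values and arbitrary alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adjusted p-values have finite-sample guarantees, whereas local false discovery
rates (LFDRs) have the meaning of posterior probabilities. This paper assigns
to each ranked hypothesis one closed-form number that serves both purposes.
Suppose only that the p-values of the true null hypotheses are uniform and
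independent of each other and of the rest. Then, for any number of tests and
any rank $r$, the number is a valid p-value for the hypothesis of rank $r$, and
its reciprocal is an e-value. For IID p-values with any density, monotone or
not, it consistently estimates the LFDR, given a consistent estimate of the null
proportion. Its relative excess is of order $r^{-1/4}$ if the LFDR is locally
H\"older-$1/2$ and bounded away from 0 and 1 and the null proportion is known
or well estimated. No estimator with the same guarantee has a root mean squared
excess of smaller order in any such model. Doubling the number gives a median
conservative estimator of the posterior probability. No estimator that is
median conservative for all alternatives can converge to a smaller multiple of
an LFDR below $1/2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

An investigator reading a ranked list of p-values wants to know how likely each
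entry is to be a false lead. The procedure of \citet{BH} makes no assumption
about the shape of the alternatives, but it describes only the list as a whole.
The local false discovery rate (LFDR) describes each entry \citep{Efron}, but
its estimators are usually justified by a model or by a limit. \citet{Bickel}
sought the advantages of both in an automatic, conservative estimator applicable
to as few as two p-values. He estimated the LFDR at rank $r$ by a tail-area rate
at rank $2r$. His theorem on that estimator is asymptotic and assumes IID
p-values, a monotone LFDR, and a skewness condition. He proved the finite-sample
property of \emph{median conservatism}, that of reaching the target with
probability at least $1/2$, only for the rate of a fixed rejection region.

The closest later result is due to \citet{SXF} and \citet{XSF}. Under
independence, their support line procedure controls the probability that its
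last discovery is false, and that does not require monotonicity. It has since
been made adaptive \citep{MX} and studied for compound p-values \citep{ZBI}.
However, the guarantee concerns the hypothesis that the procedure itself
selects, and the underlying Grenander estimator cannot be consistent for an LFDR
that is not monotone. Compound e-values \citep{IWR} can be built from flexible
density estimates, but their guarantee holds only on average over all the
hypotheses. Conditional p-values for order statistics \citep[e.g.,][]{Sood} are
valid at a specified rank but do not estimate the LFDR. \citet{WS} study the
calibration of LFDR estimates by means of pseudo-labels. This paper obtains a
finite-sample guarantee at each rank together with consistency for every
density, and it determines what such a guarantee costs.

Let $P_1,\dots,P_N$ be the p-values. Write $A_i=0$ if the $i$th null hypothesis
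is true and $A_i=1$ otherwise, and let $N_0$ be the number of true null
hypotheses. The $A_i$ may be fixed or may have any joint prior distribution. The
standing assumption is \emph{null independence}: given the $A_i$ and the
p-values with $A_i=1$, the p-values with $A_i=0$ are independent and
$\unif(0,1)$. The other p-values may be dependent, discrete, and differently
distributed. In the special case called a \emph{two-group model}, the pairs
$(A_i,P_i)$ are IID, $\pi_0=\Pr(A_i=0)>0$, and $P_i$ has an arbitrary density
$f\ge\pi_0$ with distribution function $F$. The LFDR is then
\[
\varphi(p)=\Pr(A_i=0\mid P_i=p)=\pi_0/f(p).
\]

Let $P_{(1)}\le\dots\le P_{(N)}$ be the order statistics, with $P_{(j)}=0$ for
$j\le0$ and $P_{(j)}=1$ for $j>N$. Let $Z_r$ indicate that the null hypothesis of
rank $r$ is true. Almost surely no true null hypothesis is involved in a tie,
so $Z_r$ is well defined. A function $\psi\ge0$ of the order statistics will be
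called \emph{valid at rank $r$} if, with $0/0=0$,
\begin{equation}\label{eq:valid}
E(Z_r/\psi)\le1 .
\end{equation}
In that sense $1/\psi$ is an e-value for the hypothesis of rank $r$. In a
two-group model, the unknown quantity $\varphi(P_{(r)})$ satisfies
\eqref{eq:valid} with equality.

Section \ref{sec:nfdr} treats estimates of the false discovery rates of
intervals. Section \ref{sec:lfdr} combines them into an LFDR estimator and
states the main result, its validity under null independence. Section
\ref{sec:bh} extends the result to the median Benjamini--Hochberg discovery and
to an estimated $\pi_0$. Section \ref{sec:perf} gives the accuracy of the
estimator in two-group models, with matching lower bounds. Section
\ref{sec:disc} discusses limitations, and Appendix A contains the longer proofs.

\section{Estimation of nonlocal false discovery rates}\label{sec:nfdr}

The nonlocal false discovery rate (NFDR) of an interval is the probability that
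a null hypothesis is true given that its p-value lies in the interval. Let
$m>0$ be a constant standing in for $N_0$; the default is $m=N$. For $j\ge i+2$
and $b\ge0$, the NFDR of $(P_{(i)},P_{(j)})$ will be estimated by
\[
\widehat{\Phi}(i,j;b)=\frac{m\,(P_{(j)}-P_{(i)})}{j-i-1+b}.
\]
The denominator counts the p-values ranked between $i$ and $j$ and adds $b$
fictitious discoveries. The shortest interval around rank $r$ gives the
\emph{two-neighbor estimator} $\widehat{\Phi}(r-1,r+1;0)$, which is valid by a
leave-one-out argument like that of \citet{SXF}.

\begin{prop}\label{pro:two}
Under null independence, the two-neighbor estimator is valid at rank $r$ if
$m\ge E(N_0)$.
\end{prop}

\begin{proof}
Given the $A_i$ and the other p-values, the p-value of a true null hypothesis
has rank $r$ when it falls in one particular gap between the others. If the gap
has length $D$, that event has probability $D$, and the estimator then equals
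$mD$. Each true null hypothesis therefore contributes at most $1/m$ to the
expectation in \eqref{eq:valid}.
\end{proof}

For $r=1$ and $m=N$, the estimator is $NP_{(2)}$, twice the ratio in Bickel's
uncorrected estimate. It rests on only two spacings and so is inconsistent.
Longer intervals are needed, but without monotonicity a long interval may hide a
short stretch in which the LFDR is high. The remedy will be to maximize over
intervals. The fictitious discoveries keep the noise of the short intervals from
inflating the maximum. Write $\|Y\|=(E(Y^2))^{1/2}$ and $y_+=\max(y,0)$.

\begin{lem}\label{lem:max}
Let $U_{(j)}$ be the order statistics of $N$ independent $\unif(0,1)$ variables.
For $1\le r\le N$ and $b>1$, let
\[
H(b)=\max_{0\le i<r<j\le N+1}\frac{N(U_{(j)}-U_{(i)})}{j-i-1+b}.
\]
Then $\|(1-1/H(b))_+\|\le 4/(b-1)+N^{-1/2}$.
\end{lem}

\section{Estimation of local false discovery rates}\label{sec:lfdr}

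\subsection{Additional notation}

Let $h(x,y)=(x^{-1/2}+y^{-1/2})^{-1}$, with $h(x,y)=0$ if $xy=0$. For a rank $r$
and a constant $\beta\ge0$, put
\begin{equation}\label{eq:tuning}
k=\lceil\sqrt r\,\rceil,\qquad c=1+\tfrac{13}{4}\beta,\qquad
B=\beta\sqrt m\;h\bigl(P_{(r-2k)},\,1-P_{(r+2k)}\bigr).
\end{equation}
The \emph{automatic} choice is $\beta=r^{-1/4}$. The factor multiplying $\beta$
in $B$ estimates the order of the standard deviation of the number of true-null
p-values below a point near $P_{(r)}$.

\subsection{Conservative LFDR estimation}

The LFDR at rank $r$ will be estimated by the largest estimated NFDR among the
nearby intervals, multiplied by $c$:
\begin{equation}\label{eq:est}
\hp_r=c\,\max\bigl\{\widehat{\Phi}(i,j;B):\ i<r<j,\ \ j-i-1\le k\bigr\}.
\end{equation}

\begin{thm}\label{thm:main}
Assume null independence. For all $N\ge r\ge1$ and all constants $\beta\ge0$ and
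$m>0$,
\begin{equation}\label{eq:main}
E\left(\frac{Z_r}{\hp_r}\right)\le\frac{\nu+(c-1)\sqrt\nu}{c},
\qquad\text{where }\nu=\frac{E(N_0)}{m}.
\end{equation}
In particular, $\hp_r$ is valid at rank $r$ if $m\ge E(N_0)$, and hence if
$m=N$.
\end{thm}

The proof, in Appendix A, has two ideas. First, the expectation is proportional
to the mass that a density estimate assigns to the $r$th gap between p-values.
One gap can receive a large mass, but the maximum in \eqref{eq:est} limits the
surplus of every run of gaps. (A constraint of that kind underlies the taut
string of \citet{DK}.) The surplus is thus bounded by the increment of a bounded
queue, in the sense of \citet{Lindley}. Second, the number of true-null p-values
below the neighborhood of $P_{(r)}$ is random, so no arrangement of the
alternatives can be aimed at rank $r$ exactly. The queue therefore has nearly the
same distribution at adjacent ranks, and its increment has a small expectation.

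Validity has a frequentist and a Bayesian reading.

\begin{cor}\label{cor:post}
Let $\psi$ be valid at rank $r$. Let $\mathcal G$ be any $\sigma$-field that
contains the information in the order statistics, and put
$\varphi_r=\Pr(Z_r=1\mid\mathcal G)$. Then $E(\varphi_r/\psi)\le1$ and, for all
$\alpha\in(0,1)$,
\[
\Pr(Z_r=1,\ \psi\le\alpha)\le\alpha,\qquad
\Pr\bigl(\min(1,\psi/\alpha)\ge\varphi_r\bigr)\ge1-\alpha .
\]
In particular, $\min(1,2\psi)$ is a median conservative estimator of
$\varphi_r$.
\end{cor}

\begin{proof}
Conditioning on $\mathcal G$ gives $E(\varphi_r/\psi)=E(Z_r/\psi)$. Apply
Markov's inequality to $Z_r/\psi$ and to $\varphi_r/\psi$.
\end{proof}

The target $\varphi_r$ may be the LFDR $\varphi(P_{(r)})$ of a two-group model.
It may instead be the posterior probability under a hierarchical prior, the
probabilities then being computed under that prior. If the $A_i$ are fixed, it
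may be the conditional probability given the unordered p-values.

\section{Application to Benjamini--Hochberg discoveries}\label{sec:bh}

\citet{Bickel} interpreted the level of the Benjamini--Hochberg procedure as an
estimate of the LFDR of its median discovery. The rank of that discovery depends
on the data, so Theorem \ref{thm:main} needs an extension.

A \emph{cutoff} is a statistic $\tau$ with finitely many values in $(0,1]$ such
that each event $\{\tau=t\}$ is determined by the collection of p-values
exceeding $t$. The \emph{estimator with cutoff $\tau$} is obtained from
\eqref{eq:tuning} and \eqref{eq:est} by replacing every $P_{(j)}$ by
$\min(P_{(j)},\tau)$ and the 1 in the second argument of $h$ by $\tau$. It is
set to $\infty$ if fewer than $r$ p-values are at most $\tau$.

\begin{cor}\label{cor:cutoff}
Assume null independence. Let $\tau$ be a cutoff, let $r\ge1$ be a function of
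$\tau$ and the p-values exceeding it, and let $\beta$ be nonrandom. Suppose that
either $m=N$ or, for some constant $\lambda<1$,
\begin{equation}\label{eq:storey}
\tau\le\lambda\quad\text{and}\quad
m=\frac{1+\#\{i:P_i>\lambda\}}{1-\lambda}.
\end{equation}
Then the estimator with cutoff $\tau$ satisfies $E(Z_r/\hp_r)\le1$, and the
conclusions of Corollary \ref{cor:post} hold for it.
\end{cor}

\begin{proof}
Let $N_0(t)$ count the true-null p-values that are at most $t$. Condition on the
$A_i$, the p-values with $A_i=1$, $\tau$, and the p-values exceeding $\tau$. The
remaining $N_0(\tau)$ p-values are independent and uniform on $(0,\tau)$. The
estimator with cutoff $\tau$ is \eqref{eq:est} applied to the list
$\{P_i/\tau:P_i\le\tau\}$ with $m\tau$ in place of $m$. Hence \eqref{eq:main}
holds conditionally with $\nu=N_0(\tau)/(m\tau)$. Since $c$ is nonrandom,
Jensen's inequality reduces the claim to $E(\nu)\le1$.

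That is the argument of \citet{STS}. The process $N_0(t)/t$ is a martingale as
$t$ decreases, so $E(\nu)=E(N_0)/N$ if $m=N$. Under \eqref{eq:storey}, optional
stopping and the binomial distribution of $N_0(\lambda)$ give
\[
E(\nu)\le\frac{1-\lambda}{\lambda}\,
E\left(\frac{N_0(\lambda)}{1+N_0-N_0(\lambda)}\right)
=E\bigl(1-\lambda^{N_0}\bigr)\le1.\qedhere
\]
\end{proof}

If the Benjamini--Hochberg procedure at level $q$ makes $R$ discoveries, then
$\tau=q\max(R,1)/N$ is a cutoff. Taking $r=\max(1,\lceil R/2\rceil)$ and, for
example, $\beta=N^{-1/4}$ yields a median conservative estimate of the
probability that the median discovery is false. Taking $\tau=\lambda$ in
\eqref{eq:storey} instead allows $\pi_0$ to be estimated at any fixed rank.

\section{Performance and its limits}\label{sec:perf}

This section concerns two-group models. Let $u=r/(N+1)$ and $0<\gamma<1/2$. Given
a nonrandom cutoff $\tau$, possibly 1, a model is \emph{$\gamma$-regular at rank
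$r$} if there are $t_-<t_+\le\tau$ with $F(t_\pm)=(1\pm\gamma)u$ such that
\[
\gamma\le\varphi(t)\le1-\gamma,\qquad
|\varphi(t)-\varphi(t')|\le\frac1\gamma\left|\frac{F(t)-F(t')}{u}\right|^{1/2}
\qquad\text{for }t,t'\in[t_-,t_+].
\]
The model may change with $N$, so sparse problems with $r/N\to0$ are included.
The \emph{excess} of an estimator $\psi$ is
\[
\mathcal E(\psi)=\bigl\|\bigl(1-\varphi(P_{(r)})/\psi\bigr)_+\bigr\|.
\]
For a valid estimator it also bounds the two-sided error, since
$E(\varphi(P_{(r)})/\psi)\le1$ implies
$E|\varphi(P_{(r)})/\psi-1|\le2\mathcal E(\psi)$.

\begin{thm}\label{thm:acc}
Use the automatic $\beta$, a nonrandom cutoff $\tau$, and any positive statistic
$m$.
\begin{enumerate}
\item[(a)] Fix a two-group model with any density $f$, and let $R_1$ be the rank
of $P_1$. If $\tau\to1$ and $m/N\to\pi\in(0,\infty)$ in probability as
$N\to\infty$, then $\hp_{R_1}\to\pi/f(P_1)$ in probability.
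\item[(b)] In any model that is $\gamma$-regular at rank $r$,
\[
\mathcal E(\hp_r)\le C_\gamma\,r^{-1/4}+\|(1-\pi_0N/m)_+\|,
\]
where $C_\gamma$ depends only on $\gamma$.
\end{enumerate}
\end{thm}

With $m=N$, the limit in (a) is the usual upper bound $1/f(P_1)$ on the LFDR. It
is the LFDR itself if $m=\pi_0N$. It is also the LFDR under \eqref{eq:storey} if
$\tau=\lambda\to1$, $N(1-\lambda)\to\infty$, and $f(p)\to\pi_0$ as $p\to1$. The
last term in (b) is 0 for $m=\pi_0N$ and $1-\pi_0$ for $m=N$. Under
\eqref{eq:storey} it is $O(N^{-1/2})$ if $\lambda$ and $\pi_0$ are fixed and the
alternative has no mass above $\lambda$.

The exponent $1/4$ cannot be improved. The lower bound holds in every regular
model, however smooth, and even if $\pi_0$ is known.

\begin{thm}\label{thm:lower}
Let $\psi$ be valid at rank $r$ in all two-group models with given $N$ and
$\pi_0$. If $r$ exceeds a constant depending only on $\gamma$, then
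$\mathcal E(\psi)\ge r^{-1/4}/(4e^4)$ in each of those models that is
$\gamma$-regular at rank $r$.
\end{thm}

The factor 2 in Corollary \ref{cor:post} came from Markov's inequality. The next
theorem shows that it belongs to the problem. Its proof adapts the resampling
argument that \citet{Barber} used for binary regression with observed labels.

\begin{thm}\label{thm:two}
Fix $N$, $\pi_0$, and $\alpha\in(0,1)$. Estimators may be randomized, and ``all
models'' means all two-group models with that $N$ and $\pi_0$.
\begin{enumerate}
\item[(a)] If $\Pr(\psi<\varphi(P_{(r)}))\le\alpha$ in all models, then, in all
models,
\begin{equation}\label{eq:two}
\Pr\bigl(\psi<x\varphi(P_{(r)})\le1\bigr)\le\alpha x\qquad\text{for every }x\ge1.
\end{equation}
\item[(b)] If $\Pr(\psi_r<\varphi(P_{(r)})\text{ for some }r)\le\alpha$ in all
models, then $\Pr(Z_r=1\text{ and }\psi_r<1\text{ for some }r)\le\alpha$ in all
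models.
\end{enumerate}
\end{thm}

Consider a sequence of problems with $\Pr(\varphi(P_{(r)})\le1/2)\to1$, and let
$\psi$ be median conservative in all models. If $\psi/\varphi(P_{(r)})$ converges
in probability to a constant, then \eqref{eq:two} with $x$ just below 2 shows that
the constant is at least 2. The estimator $2\hp_r$ attains that constant whenever
$\hp_r$ is valid and its excess tends to 0.

Randomization trades the constant factor for noise. For an independent
$\xi\sim\unif(0,1)$ and a valid $\hp_r$,
\[
\Pr\bigl(2\xi\hp_r<\varphi(P_{(r)})\bigr)\le
\tfrac12E\bigl(\varphi(P_{(r)})/\hp_r\bigr)\le\tfrac12,
\]
which is the randomized Markov inequality of \citet{RM}. Along the same
sequences, $2\xi\hp_r$ attains \eqref{eq:two} in the limit for every $x\in[1,2]$.

Part (b) explains why the guarantees are stated one rank at a time. Bounds that
hold at all ranks simultaneously can fall below 1 only on the rejections of a
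procedure that controls the family-wise error rate.

\section{Discussion}\label{sec:disc}

Under null independence, an automatic and conservative estimate of the posterior
probability needs no monotonicity, skewness condition, common alternative
distribution, or large $N$. The cost of dispensing with shape assumptions depends
on what is meant by conservative. Conservatism in expectation, as in
\eqref{eq:valid}, is compatible with consistency and costs an excess of order
$r^{-1/4}$ in regular models. Median conservatism costs a factor of 2 for a
convergent estimator of an LFDR below $1/2$.

The results have limits. The null p-values must be exactly uniform and
independent. Accuracy has been established only in two-group models, and not at
the data-dependent ranks of Section \ref{sec:bh}. Convergence is necessarily
slow, the constants have not been optimized, and no numerical study is reported.
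The two-neighbor estimator is no larger than $\hp_r$ whenever $B\le c-1$, so it
is the better choice for small studies and for the first ranks. The choice
between the two must be made before the p-values are seen.

\section*{Appendix A: Additional proofs}

The following inequality for $x_1,\dots,x_l\ge0$ is used repeatedly:
\begin{equation}\label{eq:prod}
(1-x_1\cdots x_l)_+\le(1-x_1)_++\dots+(1-x_l)_+ .
\end{equation}

\subsection*{Proof of Lemma \ref{lem:max}}

Write $U_{(j)}=\Gamma_j/\Gamma_{N+1}$, where the $\Gamma_j$ are the partial sums
of independent standard exponential variables. Then $H(b)=NH'/\Gamma_{N+1}$,
where $H'$ is the maximum of $(\Gamma_j-\Gamma_i)/(j-i-1+b)$. If $H'>1+x$ with
$x>0$, then one of the random walks
\[
\Gamma_{r+l}-\Gamma_r-(1+x)l,\qquad \Gamma_r-\Gamma_{r-l}-(1+x)l
\]
exceeds $(1+x)(b-1)/2$ for some $l$. The exponential of $x/(1+x)$ times either
walk is a supermartingale, because $(1+x)e^{-x}\le1$. The maximal inequality
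gives $\Pr(H'>1+x)\le2e^{-x(b-1)/2}$, and so $\|(H'-1)_+\|\le4/(b-1)$. By
\eqref{eq:prod},
\[
(1-1/H(b))_+\le(H'-1)_++(1-\Gamma_N/N)_+,
\]
and the last term has norm at most $N^{-1/2}$.\qed

\subsection*{Proof of Theorem \ref{thm:main}}

The bound \eqref{eq:main} is concave in $\nu$. By conditioning and Jensen's
inequality, it suffices to treat $n\ge1$ independent uniform p-values, called
\emph{nulls}, together with $N-n$ fixed values in $[0,1]$. Then $\nu=n/m$.

Single out one null, $U$. Let $X_j=P_{(j)}$, and let $Y_j$ be the order
statistics of the $N-1$ values other than $U$, with $Y_j=0$ for $j\le0$ and
$Y_j=1$ for $j\ge N$. Then $U$ is independent of $Y$, and
\begin{equation}\label{eq:inter}
Y_{j-1}\le X_j\le Y_j .
\end{equation}

\emph{Step 1: leaving one out.} For a nondecreasing sequence $y$ indexed by the
integers and for $b\ge0$, define
\[
a_l(y,b)=\min_{i<l\le j,\ j-i\le k}\ (j-i+b)\,\frac{y_l-y_{l-1}}{y_j-y_i},
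\]
with $a_l(y,b)=0$ if $y_l=y_{l-1}$. Almost surely, $U$ has rank $r$ exactly when
$Y_{r-1}<U<Y_r$. On that event, $X_j=Y_j$ for $j<r$ and $X_j=Y_{j-1}$ for $j>r$.
Since $\hp_r$ does not involve $X_r$, it is then a function of $Y$, and $B$ equals
\[
B_Y=\beta\sqrt m\;h(Y_{r-2k},\,1-Y_{r+2k-1}).
\]
Integrating over $U$ and summing over the $n$ nulls gives
\begin{equation}\label{eq:loo}
E(Z_r/\hp_r)=\frac{\nu}{c}\,E\bigl(a_r(Y,B_Y)\bigr).
\end{equation}
The function $b\mapsto a_r(y,b)$ is nondecreasing and 1-Lipschitz. Thus, for every
constant $b\ge0$,
\begin{equation}\label{eq:freeze}
a_r(Y,B_Y)\le a_r(Y,b)+(B_Y-b)_+ .
\end{equation}

\emph{Step 2: a bounded queue.} Fix $b\ge0$ and write $a_l=a_l(y,b)$. If
$0<j-i\le k$, then the pair $(i,j)$ competes in the minimum defining each of
$a_{i+1},\dots,a_j$, and so
\begin{equation}\label{eq:run}
a_{i+1}+\dots+a_j\le j-i+b .
\end{equation}
Define
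\[
V_j(y)=\max_{j-k<i\le j}\ \sum_{l=i+1}^{j}\Bigl(a_l-1-\frac bk\Bigr).
\]
The empty sum and \eqref{eq:run} show that $0\le V_j\le b$. Append the $j$th term
to the sum that attains $V_{j-1}$. The result either competes in the maximum
defining $V_j$ or has exactly $k$ terms, in which case it is at most 0 by
\eqref{eq:run}. In both cases,
\begin{equation}\label{eq:queue}
a_j\le1+b/k+V_j(y)-V_{j-1}(y).
\end{equation}
Moreover, $V_j(y)$ is a function of the window
$W_j(y)=(y_{j-2k+1},\dots,y_{j+2k-1})$, and it is the same function for all $j$.

\emph{Step 3: shifting the rank.} Let $T=X_{r-2k+1}$ and $T'=1-X_{r+2k-1}$. Let
$L$ and $L'$ count the nulls strictly below $T$ and strictly above $1-T'$,
respectively. With $0/0=0$, put
\[
\rho=\frac{L}{nT},\qquad \rho'=\frac{L'}{nT'},\qquad
\Delta=E(1-\rho)_+,\qquad \Delta'=E(1-\rho')_+ .
\]
Almost surely, $U<T$ exactly when $U<Y_{r-2k}$. On that event $T=Y_{r-2k}$ and
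$W_r(X)=W_{r-1}(Y)$. For any function $G\ge0$, the exchangeability of the nulls
and integration over $U$ therefore give
\[
E\bigl(\rho\,G(W_r(X))\bigr)
=E\left(\frac{1\{U<Y_{r-2k}\}}{Y_{r-2k}}\,G(W_{r-1}(Y))\right)
\le E\bigl(G(W_{r-1}(Y))\bigr).
\]
Likewise, $U>1-T'$ exactly when $U>Y_{r+2k-1}$, and then $W_r(X)=W_r(Y)$. Hence
\[
E\bigl(\rho'\,G(W_r(X))\bigr)\le E\bigl(G(W_r(Y))\bigr).
\]
Apply the first inequality to $V$ and the second to $b-V$. Both functions take
values in $[0,b]$, so
\[
E(V_{r-1}(Y))\ge E(V_r(X))-b\Delta,\qquad
E(V_r(Y))\le E(V_r(X))+b\Delta'.
\]
Together with \eqref{eq:freeze} and \eqref{eq:queue}, this yields
\begin{equation}\label{eq:three}
E\bigl(a_r(Y,B_Y)\bigr)\le1+\frac bk+b(\Delta+\Delta')+E(B_Y-b)_+ .
\end{equation}

\emph{Step 4: fluctuations of an order statistic.} Let $\mu=nE(T)$, and suppose
that $\mu>0$. This step proves that, whatever the fixed values are,
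\begin{equation}\label{eq:fluct}
\mu\le r,\qquad E(nT-\mu)_+\le\sqrt\mu,\qquad \Delta\le\frac{7}{4\sqrt\mu}.
\end{equation}
Let $K(t)$ count the nulls in $[0,t]$, and put $S(t)=K(t)-nt$. The counting
process $K$ has intensity $(n-K(t))/(1-t)=n-S(t)/(1-t)$. If $M$ denotes its
compensated martingale, then
\[
S(t)^2-K(t)=\int_0^t2S(v-)\,dM(v)-\int_0^t\frac{2S(v)^2}{1-v}\,dv .
\]
Thus $S^2-K$ is a bounded supermartingale. Each $X_j$, $0\le j\le N$, is a
stopping time, so $K_j=K(X_j)$ satisfies $E(K_j-nX_j)^2\le E(K_j)$.

Almost surely, $K_j$ is the number of nulls among the $j$ smallest values. If
$X_j$ is larger in one outcome than in another, then at least as many fixed
values are among the $j$ smallest, and so $K_j$ is no larger. The covariance of
$K_j$ and $X_j$ is therefore nonpositive, and
\begin{equation}\label{eq:var}
\var(K_j)+\var(nX_j)\le E(K_j).
\end{equation}

Now take $j=r-2k+1$, which is at least 1 because $\mu>0$. Then $T=X_j$ and
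$L=K_{j-1}$. Since $E(K_i)=n\Pr(U<Y_i)=nE(Y_i)$ for each $i$,
\eqref{eq:inter} gives
\[
E(L)\le\mu\le E(K_j)\le E(L)+1 .
\]
Hence $\mu\le j\le r$, and \eqref{eq:var} gives $\var(nT)\le\mu+1$ and
$\var(L)\le\mu$. The expected positive part of a centered variable is at most
half its standard deviation, so
\[
E(nT-\mu)_+\le\min\bigl(\mu,\tfrac12\sqrt{\mu+1}\bigr)\le\sqrt\mu,
\qquad E(\mu-L)_+\le1+\tfrac12\sqrt\mu .
\]
If $nT\le\mu$, then $\mu\rho\ge L$. If $nT>\mu$, then
$\mu(1-\rho)_+\le(nT-L)_+$. In either case,
$\mu(1-\rho)_+\le(nT-\mu)_++(\mu-L)_+$. For $\mu\ge3$, it follows that
\[
\sqrt\mu\,\Delta\le\frac12\sqrt{1+\frac1\mu}+\frac1{\sqrt\mu}+\frac12
\le\frac{2}{\sqrt3}+\frac12<\frac74 .
\]
For $\mu<3$, the same bound follows from $\Delta\le1$. That proves
\eqref{eq:fluct}. By the reflection $p\mapsto1-p$, its last two inequalities also
hold for $T'$, $\Delta'$, and $\mu'=nE(T')$, provided that $\mu'>0$.

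\emph{Step 5: choosing $b$.} Put $\theta=\beta/\sqrt\nu$. The function $h$ is
nondecreasing in each argument and homogeneous of degree $1/2$, so
\eqref{eq:inter} gives $B_Y\le\theta h(nT,nT')$. If $\mu\mu'=0$, then $B_Y=0$
almost surely, $a_r(Y,0)\le1$, and \eqref{eq:loo} proves the theorem.

Otherwise, let $h_0=h(\mu,\mu')$ and $b=\theta h_0$. The numbers $w=h_0/\sqrt\mu$
and $w'=h_0/\sqrt{\mu'}$ sum to 1. By \eqref{eq:fluct},
\[
\frac bk\le\frac{\theta\sqrt\mu}{k}\le\theta,\qquad
b(\Delta+\Delta')\le\frac74\theta(w+w')=\frac74\theta .
\]
The function $h$ is concave, being the composition of the concave nondecreasing
function $xy/(x+y)$ with square roots. Its partial derivatives at $(\mu,\mu')$
are $w^2/(2\sqrt\mu)$ and $w'^2/(2\sqrt{\mu'})$. Bounding $h$ by its tangent plane
gives
\[
E(B_Y-b)_+\le\theta\left(\frac{w^2E(nT-\mu)_+}{2\sqrt\mu}
+\frac{w'^2E(nT'-\mu')_+}{2\sqrt{\mu'}}\right)\le\frac\theta2 .
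\]
The right-hand side of \eqref{eq:three} is thus at most
$1+13\theta/4=1+(c-1)/\sqrt\nu$. Substitution into \eqref{eq:loo} gives
\eqref{eq:main}.\qed

\subsection*{Proof of Theorem \ref{thm:acc}}

The variables $U_{(j)}=F(P_{(j)})$ are uniform order statistics.

(a) Almost surely, $F$ is differentiable at $P_1$ with derivative
$f(P_1)\in(0,\infty)$. Take $r=R_1$. Then $r/N\to F(P_1)\in(0,1)$, $c\to1$, and
$P_{(r\pm2k)}\to P_1$ almost surely. In particular, the cutoff eventually alters
none of the order statistics used. Also, $B/N^{1/4}$ converges in probability to
a positive finite limit, so $B/k\to0$ in probability and $\Pr(B\ge N^{1/5})\to1$.
Every interval in \eqref{eq:est} contains $P_1$ and shrinks to it. By
differentiability, $\hp_r$ is $(1+o_P(1))\,\pi/f(P_1)$ times
\[
\max_{i<r<j,\ j-i-1\le k}\frac{N(U_{(j)}-U_{(i)})}{j-i-1+B}.
\]
The rank $R_1$ is independent of the order statistics, so Lemma \ref{lem:max}
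with $b=N^{1/5}$ bounds this maximum above by $1+o_P(1)$. The pair $(r-1,r+k)$
bounds it below by $1-o_P(1)$, because $U_{(r+k)}-U_{(r-1)}$ has the beta
distribution with parameters $k+1$ and $N-k$ for each $r$ with $r+k\le N$.

(b) As a function of $m$, $\hp_r$ is nondecreasing and $\hp_r/m$ is
nonincreasing. Hence $\hp_r$ is at most $\max(1,m/(\pi_0N))$ times its value at
$m=\pi_0N$. By \eqref{eq:prod}, it suffices to treat $m=\pi_0N$. Since the excess
is at most 1, it may also be assumed that $r$ is so large that $2k\le\gamma r/4$
and $b_0=\gamma r^{1/4}/4\ge2$. Then $1\le r-2k$ and, because
$(1+\gamma)u\le1$, $r+2k\le N$.

Let $\Omega$ be the event that both $U_{(r-2k)}$ and $U_{(r+2k)}$ are within
$\gamma u/2$ of $u$. Their means are within $\gamma u/4$ of $u$, and their
variances are at most $2u^2/r$. Chebyshev's inequality gives
$\Pr(\Omega^c)\le64/(\gamma^2r)$.

Note that $\pi_0\,dt=\varphi\,dF$. On $\Omega$, both $\pi_0P_{(r-2k)}$ and
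$\pi_0(\tau-P_{(r+2k)})$ are therefore at least $\gamma^2u/2$. Since
$h(x,y)\ge\frac12\sqrt{\min(x,y)}$ and $Nu\ge r/2$, it follows that $B\ge b_0$.
Put $\omega=(U_{(r+k)}-U_{(r-k)})/u$, so that $E(\omega)=2k/r$. On $\Omega$,
regularity shows that every pair in \eqref{eq:est} satisfies
\[
\pi_0(P_{(j)}-P_{(i)})\le
(U_{(j)}-U_{(i)})\,\varphi(P_{(r)})\,(1+\gamma^{-2}\sqrt\omega).
\]
Thus $\hp_r\le cH(b_0)(1+\gamma^{-2}\sqrt\omega)\,\varphi(P_{(r)})$ on $\Omega$. By
\eqref{eq:prod} and Lemma \ref{lem:max},
\[
\mathcal E(\hp_r)\le(c-1)+\frac{4}{b_0-1}+N^{-1/2}
+\gamma^{-2}\sqrt{2k/r}+\frac{8}{\gamma\sqrt r}\le C_\gamma r^{-1/4}.\qed
\]

\subsection*{Proof of Theorem \ref{thm:lower}}

Let $\delta=r^{-1/4}$ and $I=\{t:|F(t)-u|\le3\sqrt r/(N+1)\}$. Take $r$ so large
that $3/\sqrt r\le\gamma$ and $\delta\le\min(\gamma,1/6)$. Then
$I\subseteq[t_-,t_+]$, and $I$ has probability $w=6\sqrt r/(N+1)\le1/5$. Let
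$\delta'=\delta w/(1-w)\le\delta/4$, and define the density
\[
\tilde f=(1-\delta)f\ \text{ on }I,\qquad
\tilde f=(1+\delta')f\ \text{ elsewhere}.
\]
Since $f\ge\pi_0/(1-\gamma)$ on $I$, it satisfies $\tilde f\ge\pi_0$. It thus
defines a two-group model with the same $\pi_0$, whose quantities will carry a
tilde.

In that model, $\tilde F(P_{(r)})$ has mean $u$ and variance at most $r/(N+1)^2$.
Also, $|\tilde F-F|\le\delta w\le\sqrt r/(N+1)$. By Chebyshev's inequality,
$P_{(r)}\in I$ with probability at least $3/4$. With both LFDRs evaluated at
$P_{(r)}$,
\[
\tilde E(\tilde\varphi/\varphi)\ge1+\tfrac34\delta-\delta'\ge1+\delta/2 .
\]
Let $D=(1-\varphi/\psi)_+$. Validity and $\tilde\varphi/\varphi\le2$ give
\[
1\ge\tilde E(\tilde\varphi/\psi)
\ge\tilde E\bigl((\tilde\varphi/\varphi)(1-D)\bigr)
\ge1+\delta/2-2\tilde E(D),
\]
so $\tilde E(D)\ge\delta/4$. Under $f$, the likelihood ratio of the sample has
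second moment $(1+\delta^2w/(1-w))^N\le e^{8}$. The Cauchy--Schwarz inequality
gives $\tilde E(D)\le e^4\|D\|=e^4\mathcal E(\psi)$.\qed

\subsection*{Proof of Theorem \ref{thm:two}}

Fix a model, and split its density as $f=g+v$ with $g\ge\pi_0$ and $v\ge0$. Regard
each p-value as carrying the mark $g$ or $v$ according to the component that
generated it. Suppose first that $\int v>0$. Partition $[0,1]$ into $K$ intervals
of equal $v$-mass, draw $J$ of them, $I_1,\dots,I_J$, uniformly with replacement,
and put
\[
\tilde f=g+\frac KJ\sum_{d=1}^Jv\,1_{I_d}.
\]
Each realization of $\tilde f$ defines a two-group model with the same $\pi_0$. To
sample from it, choose a mark as before. If the mark is $g$, draw from the
normalized $g$. If it is $v$, choose $d$ uniformly and draw from the normalized
restriction of $v$ to $I_d$.

Now average over $I_1,\dots,I_J$. Unless some $d$ is chosen twice, which has
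probability at most $N^2/J$, the p-values marked $v$ are independent draws from
the normalized $v$. The marked sample is therefore within total variation
distance $N^2/J$ of a marked sample from $f$. With probability at least $1-NJ/K$,
no p-value marked $g$ lies in a selected interval, and then each of them has LFDR
$\pi_0/g$ under $\tilde f$.

Apply the assumed error bound to each $\tilde f$, average, and let $K\to\infty$
and then $J\to\infty$. In case (a), it follows that, under $f$,
\begin{equation}\label{eq:mark}
\Pr\bigl(P_{(r)}\text{ has mark }g\text{ and }\psi<\pi_0/g(P_{(r)})\bigr)
\le\alpha .
\end{equation}
In case (b), the same bound holds for the union over $r$ of these events, with
$\psi_r$ in place of $\psi$. If $\int v=0$, both statements are the assumptions
themselves.

For (a), take $g=f/x$ where $x\varphi\le1$ and $g=f$ elsewhere. Where
$x\varphi\le1$, the ratio $\pi_0/g$ equals $x\varphi$, and the mark $g$ has
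conditional probability $1/x$ given the p-values and $\psi$. Hence
\eqref{eq:mark} implies \eqref{eq:two}. For (b), take $g=\pi_0$. The mark $g$ then
indicates a true null hypothesis, and $\pi_0/g=1$.\qed

\end{document}
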